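\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Finite Regret beyond Fixed Strategies via Alternating Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two agents take turns, gradient descent with a fixed step-size has bounded regret against each fixed strategy, whatever the opponent does. Its regret can nevertheless be linear against a deviation, that is, a rule that modifies the strategies actually played. We obtain finite regret against deviations. Without constraints, a kernel version of alternating gradient descent has finite regret against an infinite-dimensional space of nonlinear deviations. On every compact convex strategy set, a single algorithm has finite regret against every affine deviation with exactly one fixed point. This class contains the fixed strategies and is open and dense among affine deviations. Uniqueness of the fixed point cannot be dropped: on a three-dimensional strategy set, every algorithm can be forced to have regret $\Omega(T^{1/7})$ against some affine deviation.
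\end{abstract}

\section{Introduction}

The order of play changes what a learning agent can guarantee. If agents move simultaneously, an opponent can force regret of order $\sqrt T$ in $T$ rounds. If they take turns, regret need not grow at all. \citet[Theorem 2]{BGP} proved this for unconstrained gradient descent, with any fixed step-size and against any opponent.

Constraints make such a guarantee much harder to obtain. \citet{WTP} proved an $O(T^{1/3})$ bound for alternating mirror descent in zero-sum games. Against arbitrary opponents, \citet{Cevher} obtained $\tilde O(T^{1/3})$ on the simplex and $O(\log T)$ on the ball, and \citet{Hait} extended the first rate to convex losses. Finite regret was recovered by \citet{TZ} and \citet{Zhang}, who showed that the optimal regret with $k$ actions is $\Theta(\log k)$. Their bound for a general $k$-dimensional convex set, which also covers convex losses, is $O(k\log T)$. A parallel line of work analyzes zero-sum games in which both agents follow a prescribed rule \citep{NIKD,NK}.

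All of these results compare the agent with a fixed strategy. That benchmark does not detect systematic mistakes. An agent may do as well as every fixed strategy even though rotating each of her strategies would have earned her more in every round. The standard remedy is to measure regret against maps of the strategy set into itself. Affine maps give swap regret on the simplex \citep{BM} and linear swap regret on general convex sets \citep{GGM,DFFPS}, the notions behind correlated and linear correlated equilibria. The algorithms in those papers guarantee $O(\sqrt T)$ against an arbitrary opponent. Does taking turns make this stronger regret finite as well?

\subsection*{Our Contributions}

We begin in the unconstrained setting of \citet{BGP}. We give an algorithm with arbitrary fixed step-size whose regret is bounded against each deviation in a reproducing kernel Hilbert space (Theorem~\ref{thm:kernel}). The constant kernel returns their algorithm and their bound. Another kernel covers every smooth map that is constant outside a ball.

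Our main result allows an arbitrary compact convex strategy set. A single algorithm has finite regret against every affine deviation with exactly one fixed point (Theorem~\ref{thm:main}). Fixed strategies are the constant deviations. The theorem also covers all affine contractions and, on the simplex, all stochastic matrices with a unique stationary distribution. Its main new ingredient is a step-size matrix, defined by a linear matrix equation, that keeps the agent inside her strategy set while preventing an energy from increasing.

Finally, we show that the hypothesis on fixed points cannot be removed. On a cylinder cut by two planes, regret against the full class of affine deviations is $\Omega(T^{1/7})$ for every algorithm (Theorem~\ref{thm:lower}).

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\preceq$ denotes the positive semidefinite order.

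\subsection{Alternating Play}

The agent selects strategies from a convex set $X\subseteq\R^k$. In round $t=1,2,\dots$ she selects $x^t\in X$. Her opponent sees $x^t$ and selects a payoff vector $g^t\in\R^k$, which she observes. In a matrix game, $g^t$ is her payoff matrix applied to his strategy. The vector $g^t$ stays in place while she makes her next move, so her cumulative utility is $\sum_{t=1}^T\ip{x^t+x^{t+1}}{g^t}$. When $X$ is compact we assume $|g^t|\le1$. Nothing else is assumed about the opponent.

\subsection{Regret}

A \emph{deviation} is a map $\phi:X\to X$. The regret against $\phi$ is
\begin{equation}\tag{Regret}
\Reg_T(\phi)=\sum_{t=1}^T\ip{\phi(x^t)+\phi(x^{t+1})-x^t-x^{t+1}}{g^t}.
\end{equation}
For constant $\phi$ this is the regret studied by \citet{BGP}.

\begin{definition}
An algorithm has \emph{finite regret} against $\phi$ if $\Reg_T(\phi)$ is bounded above by a number that depends on neither $T$ nor the opponent.
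\end{definition}

It is convenient to group the terms by strategy. Set $g^0=0$ and
\[
v^t=g^{t-1}+g^t,\qquad R_T(\phi)=\sum_{t=1}^T\ip{\phi(x^t)-x^t}{v^t}.
\]
Then
\begin{equation}\label{eq:regroup}
\Reg_T(\phi)=R_T(\phi)+\ip{\phi(x^{T+1})-x^{T+1}}{g^T}.
\end{equation}
For compact $X$, the two quantities differ by at most $\diam X$.

\subsection{Gradient Descent on a Cycle: A Motivation for Deviations}

Alternating gradient descent is the rule
\begin{equation}\tag{AltGD}\label{eq:altgd}
x^{t+1}=x^t+\eta g^t.
\end{equation}
Let $k=2$ and $x^1\neq0$, and let $J(y_1,y_2)=(-y_2,y_1)$. An opponent who plays $g^t=(Jx^t-x^t)/\eta$ makes the agent cycle, with $x^{t+1}=Jx^t$ and $v^t=2Jx^t/\eta$ for $t\ge2$. Each such round adds $|x^1|^2/\eta$ to $R_T(J/2)$. Thus \eqref{eq:altgd} has linear regret against a linear contraction. Projecting onto a set that contains the cycle changes nothing.

To avoid this, we let the agent learn a deviation and play near its fixed point. Playing the exact fixed point is the classical approach \citep{BM,GGM}. Alternation allows her to shift it toward the payoff vector she has just seen, and the gain from this shift pays for the cost of learning.

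Section~\ref{sec:kernel} carries this out without constraints, and Section~\ref{sec:main} does so with constraints. Section~\ref{sec:lower} contains the lower bound.

\section{Bounded Regret with Fixed Step-Size against Nonlinear Deviations}\label{sec:kernel}

Let $X=\R^k$, and let $K$ be a continuous positive semidefinite kernel with $K(x,x)=1$. Let $\cF$ be the Hilbert space of maps $\R^k\to\R^k$ whose coordinates lie in the reproducing kernel Hilbert space of $K$. Thus $\ip{F}{K(\cdot,x)v}_{\cF}=\ip{F(x)}{v}$. Kernel classes of deviations appear, for simultaneous play, in \citet{GGM}. Starting from any $F^1\in\cF$, the agent uses
\begin{equation}\tag{KernelAltGD}\label{eq:kernel}
x^t=F^t(x^t)+\tfrac\eta2\,g^{t-1},\qquad F^{t+1}=F^t+\tfrac\eta2\,K(\cdot,x^t)\,v^t.
\end{equation}
Each $F^t$ is bounded and continuous, so Brouwer's theorem provides a solution $x^t$. We first express the regret of one round as a change in energy.

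\begin{lemma}\label{lem:kernel}
For $\phi\in\cF$, put $\mathcal E^t=\|\phi-F^t\|_{\cF}^2-\frac{\eta^2}4|g^{t-1}|^2$. Under \eqref{eq:kernel},
\[
\eta\ip{\phi(x^t)-x^t}{v^t}=\mathcal E^t-\mathcal E^{t+1}.
\]
\end{lemma}

\begin{proof}
Expand the square and substitute $F^t(x^t)=x^t-\frac\eta2g^{t-1}$:
\begin{align*}
\|\phi-F^{t+1}\|_{\cF}^2-\|\phi-F^t\|_{\cF}^2
&=-\eta\ip{\phi(x^t)-F^t(x^t)}{v^t}+\tfrac{\eta^2}4|v^t|^2\\
&=-\eta\ip{\phi(x^t)-x^t}{v^t}+\tfrac{\eta^2}4\ip{v^t-2g^{t-1}}{v^t}.
\end{align*}
The last inner product equals $|g^t|^2-|g^{t-1}|^2$.
\end{proof}

\begin{theorem}\label{thm:kernel}
For every $\eta>0$, every opponent, every $T$ and every $\phi\in\cF$, \eqref{eq:kernel} satisfies
$\Reg_T(\phi)\le\|\phi-F^1\|_{\cF}^2/\eta$.
\end{theorem}

\begin{proof}
The regret does not depend on $g^{T+1}$, so we may set $g^{T+1}=0$. By \eqref{eq:regroup} and Lemma~\ref{lem:kernel}, $\Reg_T(\phi)=R_{T+1}(\phi)=(\mathcal E^1-\mathcal E^{T+2})/\eta$. Moreover $\mathcal E^{T+2}\ge0$.
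\end{proof}

For $K\equiv1$, the space $\cF$ consists of the constant maps and \eqref{eq:kernel} reduces to \eqref{eq:altgd}. We then recover Theorem~2 of \citet{BGP}. For $K(x,y)=(1+e^{-|x-y|})/2$, the space contains the constants and the Sobolev space of order $(k+1)/2$. It therefore contains every smooth map that is constant outside a ball.

\begin{remark}
On a compact set, the shift $\frac\eta2g^{t-1}$ may leave $X$ when $F^t(x^t)$ is near the boundary. The agent cannot keep away from the boundary, since the best fixed strategy lies there. In the next section we replace $\frac\eta2$ by a matrix adapted to the room that is available.
\end{remark}

\section{Bounded Regret on Compact Convex Strategy Sets}\label{sec:main}

Let $X$ be compact and convex. Write $\cP$ for the set of affine deviations, and $\cU\subseteq\cP$ for those with exactly one fixed point in $X$.

\begin{theorem}[Finite Regret]\label{thm:main}
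For every nonempty compact convex $X\subset\R^k$, there is a deterministic algorithm, depending only on $X$, that has finite regret against every deviation in $\cU$. The bound is uniform on each compact subset of $\cU$.
\end{theorem}

In Section~\ref{sec:unique} we show that $\cU$ is convex. In Sections~\ref{sec:matrix} and~\ref{sec:energy} we construct an algorithm with fixed step-size for one compact convex subset of $\cU$. In Section~\ref{sec:combine} we combine these algorithms.

We may assume that $X$ has more than one point. After passing to its affine hull and appending a coordinate, $X$ spans $\R^d$ and lies in the hyperplane $\{x_d=1\}$. Then $\cP$ is the compact convex set of $d\times d$ matrices $P$ with $PX\subseteq X$. Each of them has last row $e_d\tp$ and preserves $V=\{y\in\R^d:y_d=0\}$.

\subsection{Deviations with a Unique Fixed Point}\label{sec:unique}

\begin{lemma}\label{lem:unique}
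A matrix $P\in\cP$ belongs to $\cU$ if and only if $I-P$ is invertible on $V$. If $P_1\in\cU$, $P_2\in\cP$ and $0<\lambda<1$, then $\lambda P_1+(1-\lambda)P_2\in\cU$. In particular, $\cU$ is convex, and it is open and dense in $\cP$.
\end{lemma}

\begin{proof}
By Brouwer's theorem, $P$ has a fixed point in $X$. Two distinct fixed points differ by a nonzero fixed vector in $V$. Conversely, let $Pu=u$ with $0\ne u\in V$. Since $X-X$ is a neighborhood of $0$ in $V$, we may scale $u$ so that $u=x-x'$ with $x,x'\in X$. A limit point $\Pi\in\cP$ of the averages $n^{-1}\sum_{j<n}P^j$ satisfies $P\Pi=\Pi$ and $\Pi u=u$. Hence $\Pi x$ and $\Pi x'$ are distinct fixed points.

Now suppose that $P=\lambda P_1+(1-\lambda)P_2$ fixes some $0\neq u\in V$. Scale $u$ to lie on the boundary of $X-X$ in $V$, and let $F$ be the smallest face of $X-X$ containing $u$. This face is compact and convex, and $0\notin F$. For $w\in F$, the point $u$ is a strict convex combination of $w$ and some $w'\in F$. So $u=Pu$ is a strict convex combination of the points $P_1w,P_2w,P_1w',P_2w'$ of $X-X$, which gives $P_1w\in F$. By Brouwer's theorem $P_1$ fixes a point of $F$, contradicting $P_1\in\cU$.

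Openness follows from the first claim. Density follows from the second, taking $P_1$ to be a constant deviation.
\end{proof}

\subsection{The Step-Size Matrix}\label{sec:matrix}

Fix a nonempty compact convex set $\Phi\subset\cU$. The positive constants $c$ and $C$ below depend only on $X$ and $\Phi$, and $C$ may change from line to line. For $S\in\R^{d\times d}$, define
\[
h(S)=\max_{P\in\Phi}\ip PS,\qquad \Psi=h*\rho,\qquad M=\nabla\Psi(S),\qquad Q=\nabla^2\Psi(S),
\]
where $\rho$ is the probability density on $\R^{d\times d}$ proportional to $\exp(-\sqrt{1+|\xi|^2})$. This is the smoothing behind Follow-the-Perturbed-Leader \citep{KV,ALST}.

We regard $Q$ as a symmetric operator $Y\mapsto Q[Y]$ on matrices, and put $|Y|_Q^2=\ip Y{Q[Y]}$. We write $\partial_Z$ for the derivative with respect to $S$ in direction $Z$. Call a matrix $D$ \emph{feasible} if $M\pm D\in\Phi$. Call it \emph{dominated} if $|\ip YD|\le|Y|_Q$ for all $Y$. Each condition defines a convex set that is symmetric about $0$.

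\begin{lemma}\label{lem:smooth}
For all $S$ and all $|Y|,|Z|\le1$:
\begin{enumerate}
\item[(a)] $\Psi(S)\ge h(S)$, $M\in\Phi$ and $0\preceq Q\preceq CI$;
\item[(b)] $\pm\partial_ZQ\preceq CQ$ and $\pm\partial_Y\partial_ZQ\preceq CQ$;
\item[(c)] $c\,Q[Y]$ and $c\,(\partial_ZQ)[Y]$ are both feasible and dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
Each partial derivative of $\rho$ is bounded in absolute value by a constant multiple of $\rho$. The function $h$ is convex and Lipschitz, with $\nabla h\in\Phi$ almost everywhere. Hence $\Psi$ is smooth and convex, $M=\nabla h*\rho\in\Phi$, and $Q[Y]=\nabla h*\partial_Y\rho$ is bounded. Jensen's inequality gives $\Psi\ge h$. This proves (a).

The functions $h*(C\rho\pm\partial_Z\rho)$ and $h*(C\rho\pm\partial_Y\partial_Z\rho)$ are convex, because the kernels are nonnegative. Taking Hessians gives (b).

For small $c$, the functions $\rho\pm c\,\partial_Y\rho$ and $\rho\pm c\,\partial_Y\partial_Z\rho$ are probability densities. Averaging $\nabla h$ against them gives feasibility in (c). By (b) and polarization,
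\begin{equation}\label{eq:third}
|\ip{Y'}{(\partial_ZQ)[Y'']}|\le C\,|Y'|_Q\,|Y''|_Q\qquad\text{for all }Y',Y''.
\end{equation}
Domination follows from \eqref{eq:third}, the Cauchy--Schwarz inequality for $Q$, and $|Y|_Q\le C$.
\end{proof}

Let $\pi\in X$ be the fixed point of $M$, and let $G$ be the inverse of $I-M$ on $V$. Define two linear maps on symmetric matrices $N$ by
\begin{equation}\label{eq:maps}
\cQ(N)\,u=\sum_{j=1}^dQ[ue_j\tp]\,Ne_j\quad(u\in\R^d),\qquad \cT(N)=MNM\tp+\cQ(N).
\end{equation}
For vectors $u,w,y$ we have
\begin{equation}\label{eq:rankone}
w\tp\cQ(yy\tp)u=\ip{wy\tp}{Q[uy\tp]}.
\end{equation}
Hence $\cQ$ and $\cT$ preserve symmetry and positive semidefiniteness. Fix $\theta\in(0,1]$ so small that, for all $S$, the operator norm of $\theta\cT$ is at most $\frac12$ and $\sqrt\theta\,(|M|+d/c)\le\frac12$. The \emph{step-size matrix} $\Gamma=\Gamma(S)$ is the solution of
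\begin{equation}\tag{Step-Size}\label{eq:gamma}
\Gamma=\theta\big(M\Gamma M\tp+\cQ(\pi\pi\tp+\Gamma)\big).
\end{equation}
Equivalently, $\Gamma=\sum_{n\ge0}(\theta\cT)^n\big(\theta\cQ(\pi\pi\tp)\big)$. It is positive semidefinite and bounded uniformly in $S$. Its range lies in $V$, because feasible matrices have last row zero and $M$ preserves $V$.

We measure displacements from $\pi$ with two compact convex symmetric subsets of $V$:
\[
\cB_X=\{y:\pi\pm y\in X\},\qquad \cB_\Gamma=\{y:yy\tp\preceq\Gamma\}.
\]
The first will keep the agent in $X$, and the second will control her energy. Equation \eqref{eq:gamma} is chosen so that both sets obey the same rules.

\begin{lemma}\label{lem:balls}
Let $\cB=\cB_X$ with $D$ feasible, or let $\cB=\cB_\Gamma$ with $D$ dominated. Then:
\begin{enumerate}
\item[(a)] $M\cB$, $D\cB$ and $\{D\pi\}$ are contained in $\theta^{-1/2}\cB$, and $G\cB\subseteq C\cB$;
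\item[(b)] if a symmetric matrix $N$ maps the Euclidean unit ball into $\lambda\cB$, then $(I-\theta\cT)^{-1}(N)$ maps it into $2\lambda\cB$;
\item[(c)] $\Gamma$ maps the Euclidean unit ball into $C\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y\in\cB_X$ and let $D$ be feasible. Then $X$ contains the points $\pi\pm My=M(\pi\pm y)$, the points $\pi\pm D\pi=(M\pm D)\pi$, and the points
\[
\pi\pm Dy=\tfrac12(M+D)(\pi\pm y)+\tfrac12(M-D)(\pi\mp y).
\]
Next let $y\in\cB_\Gamma$ and let $D$ be dominated. Then $(My)(My)\tp\preceq M\Gamma M\tp\preceq\Gamma/\theta$. For $z\in\{y,\pi\}$ and any $u$, \eqref{eq:rankone} and \eqref{eq:gamma} give
\[
\ip u{Dz}^2=\ip{uz\tp}D^2\le u\tp\cQ(zz\tp)u\le u\tp\Gamma u/\theta.
\]
This proves the first three inclusions. By the Cayley--Hamilton theorem, $G$ is a polynomial in $M|_V$ of degree less than $d$. Its coefficients are bounded, since $\det((I-P)|_V)$ is bounded away from zero on the compact set $\Phi\subset\cU$. Hence $G\cB\subseteq C\cB$.

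(b) Let $|u|\le1$. By \eqref{eq:maps}, part (a) and Lemma~\ref{lem:smooth}(c),
\[
\theta\cT(N)u\in\sqrt\theta\,(|M|+d/c)\,\lambda\cB\subseteq\tfrac\lambda2\cB.
\]
Iterate and sum the geometric series.

(c) For $|u|\le1$ we have $\cQ(\pi\pi\tp)u=Q[u\pi\tp]\pi\in C\cB$. Now apply (b).
\end{proof}

We also need to know how $\Gamma$ moves with $S$. Since $Q$ can be arbitrarily close to singular, the bounds must be in terms of $|\cdot|_Q$.

\begin{lemma}\label{lem:deriv}
Let dots denote derivatives with respect to $S$ in a direction $\Delta$, and let $\delta=|\Delta|_Q$. For all vectors $u,w$:
\begin{enumerate}
\item[(a)] $|w\tp\dot\Gamma u|\le C\delta\,|u|\sqrt{w\tp\Gamma w}$;
\item[(b)] $|\ddot\Gamma|\le C\delta^2$;
\item[(c)] $\nabla_S(u\tp\Gamma u)$ is $C|u|^2$ times a matrix that is both feasible and dominated.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dot M=Q[\Delta]$. Symmetry of third derivatives gives $\dot Q[Z]=(\partial_ZQ)[\Delta]$. For $|Z|\le1$, Cauchy--Schwarz and \eqref{eq:third} show that each of these matrices is $C\delta$ times a dominated matrix. In particular, $\dot M$ and $\dot Q$ have norm at most $C\delta$. Differentiating $M\pi=\pi$ gives $\dot\pi=G\dot M\pi$. Thus $|\dot\pi|\le C\delta$, and $\dot\pi\in C\delta\cB_\Gamma$ by Lemma~\ref{lem:balls}(a).

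(a) Differentiating \eqref{eq:gamma} gives $(I-\theta\cT)(\dot\Gamma)=\theta N$, where $N$ is symmetric and
\[
Nu=\dot M\Gamma M\tp u+M\Gamma\dot M\tp u+\dot Q[u\pi\tp]\pi+\sum_j\dot Q[ue_j\tp]\Gamma e_j+Q[u\pi\tp]\dot\pi+Q[u\dot\pi\tp]\pi.
\]
Each term lies in $C\delta|u|\cB_\Gamma$, by the preceding paragraph, Lemma~\ref{lem:smooth}(c) and Lemma~\ref{lem:balls}(a),(c). Lemma~\ref{lem:balls}(b) yields $\dot\Gamma u\in C\delta|u|\cB_\Gamma$, which is the claim.

(b) The pairs $(M,Q)$ range over a set with compact closure. On that closure, $(I-M)|_V$ and $I-\theta\cT$ are invertible. Since $\pi=e_d+G(Me_d-e_d)$, the matrix $\Gamma$ is a smooth function of $(M,Q)$ with bounded first and second derivatives there. By symmetry of derivatives,
\[
\ip Y{\ddot M}=\ip\Delta{(\partial_YQ)[\Delta]},\qquad \ip Y{\ddot Q[Z]}=\ip\Delta{(\partial_Y\partial_ZQ)[\Delta]}.
\]
So $\ddot M$ and $\ddot Q$ have norm at most $C\delta^2$ by Lemma~\ref{lem:smooth}(b). The chain rule gives the claim.

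(c) Let $Z_1,\dots,Z_{d^2}$ be an orthonormal basis of $\R^{d\times d}$. By the chain rule, there are matrices $Y_j$, independent of $\Delta$ and of norm at most $C|u|^2$, such that
\[
u\tp\dot\Gamma u=\ip{Y_0}{\dot M}+\sum_{j\ge1}\ip{Y_j}{\dot Q[Z_j]}
=\Big\langle\Delta,\;Q[Y_0]+\sum_{j\ge1}(\partial_{Z_j}Q)[Y_j]\Big\rangle.
\]
Apply Lemma~\ref{lem:smooth}(c).
\end{proof}

\subsection{A Non-Increasing Energy}\label{sec:energy}

Let $\kappa=8/\theta$, and define the energy
\[
H(S,u)=\Psi(S)-\tr S-\kappa\,u\tp\Gamma(S)u.
\]
In state $(S,u)$, the agent plays the solution of the linear system
\begin{equation}\tag{AltFixedPoint}\label{eq:rule}
x=\big(M-\kappa\nabla_S(u\tp\Gamma u)\big)x+2\kappa\,\Gamma u,\qquad x_d=1.
\end{equation}
To compare consecutive energies, we use a device of \citet{TZ} and \citet{Zhang}. The energy is even in $u$, so it is enough to show that it is concave along a segment from $-u$ to the next payoff vector, with zero initial slope. Our energy has the same form as Zhang's, whose quadratic term is a variance under exponential weights.

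\begin{lemma}\label{lem:energy}
There is $\eta>0$, depending only on $X$ and $\Phi$, with the following property. For all $S$ and $|u|\le\eta$, \eqref{eq:rule} has a unique solution $x$, this solution lies in $X$, and
\[
H\big(S+(u+u')x\tp,\,u'\big)\le H(S,u)\qquad\text{for all }|u'|\le\eta.
\]
\end{lemma}

\begin{proof}
No constant introduced so far depends on $\eta$. We take $\eta\le1$ small in terms of these constants.

First we locate $x$. Put $E=\kappa\nabla_S(u\tp\Gamma u)$ and $x=\pi+y$ with $y\in V$. The system becomes
\[
y=G(2\kappa\Gamma u-E\pi)-GEy.
\]
Let $\cB$ be $\cB_X$ or $\cB_\Gamma$. By Lemmas~\ref{lem:balls} and~\ref{lem:deriv}(c), the first term on the right lies in $C\eta\cB$. The operator $GE$ has norm at most $C\eta^2$ and maps $\cB$ into $C\eta^2\cB$. For small $\eta$, the Neumann series therefore gives a unique solution, and $y\in\cB_X\cap\cB_\Gamma$. Consequently
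\begin{equation}\label{eq:x}
x\in X\qquad\text{and}\qquad xx\tp\preceq2(\pi\pi\tp+\Gamma).
\end{equation}

Next, put $w=u+u'$ and $\Delta=wx\tp$. For $s\in[0,1]$, define
\[
S_s=S+s\Delta,\qquad u_s=sw-u=su'-(1-s)u,\qquad f(s)=H(S_s,u_s).
\]
Then $|u_s|\le\eta$, $|w|\le2\eta$ and $|\Delta|\le C\eta$. We must show $f(1)\le f(0)$. By \eqref{eq:rule},
\[
f'(0)=\ip{Mx-x-Ex+2\kappa\Gamma u}{w}=0.
\]
It remains to prove that $f$ is concave.

Let $\delta_s=|\Delta|_{Q(S_s)}$ and $\gamma_s=(w\tp\Gamma(S_s)w)^{1/2}$. By \eqref{eq:rankone}, \eqref{eq:x} and \eqref{eq:gamma},
\[
\delta_0^2=w\tp\cQ(xx\tp)w\le(2/\theta)\,\gamma_0^2.
\]
Lemma~\ref{lem:smooth}(b) gives $|\frac d{ds}\delta_s^2|\le C\eta\,\delta_s^2$. Hence $\delta_s^2\le2\delta_0^2$ for small $\eta$. Lemma~\ref{lem:deriv}(a) then gives
\[
\Big|\frac d{ds}\gamma_s^2\Big|\le C\eta\,\delta_s\gamma_s\le C\eta\,\gamma_0\gamma_s.
\]
Integrating the derivative of $\sqrt{\gamma_s^2+\epsilon}$ and letting $\epsilon\to0$, we obtain $|\gamma_s-\gamma_0|\le C\eta\gamma_0$. Hence $\gamma_s^2\ge\gamma_0^2/2$ for small $\eta$. Together, these bounds show that $\delta_s^2\le\kappa\gamma_s^2$ on $[0,1]$.

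Finally, Lemma~\ref{lem:deriv}(a),(b), applied at $S_s$, gives
\begin{align*}
f''(s)&=\delta_s^2-\kappa\big(2\gamma_s^2+4w\tp\dot\Gamma u_s+u_s\tp\ddot\Gamma u_s\big)\\
&\le\delta_s^2-2\kappa\gamma_s^2+C\eta\,\delta_s\gamma_s+C\eta^2\delta_s^2\\
&\le(C\eta-\kappa)\gamma_s^2.
\end{align*}
This is nonpositive for small $\eta$.
\end{proof}

\begin{corollary}\label{cor:compact}
For each nonempty compact convex $\Phi\subset\cU$, there are an algorithm and a number $B(\Phi)>0$ such that $R_T(P)\le B(\Phi)$ for all $P\in\Phi$, all $T$ and all opponents. The same holds if $g^0$ is any known vector with $|g^0|\le1$.
\end{corollary}

\begin{proof}
Let $S^t=\eta\sum_{s\le t}v^s(x^s)\tp$, and let $x^t$ solve \eqref{eq:rule} in state $(S^{t-1},\eta g^{t-1})$. By Lemma~\ref{lem:energy}, $H(S^T,\eta g^T)\le H(0,\eta g^0)\le\Psi(0)$. Since $\Psi\ge h$ and $\Gamma$ is bounded,
\[
\eta R_T(P)=\ip P{S^T}-\tr S^T\le\Psi(S^T)-\tr S^T\le\Psi(0)+C\eta^2.\qedhere
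\]
\end{proof}

\subsection{One Algorithm for All Deviations in $\cU$}\label{sec:combine}

The set $\cU$ is not compact, so the agent moves through larger and larger families. She changes family only after she has earned enough to cover the cost of the next one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\ge1$, let
\[
\Phi_n=\operatorname{conv}\big\{P\in\cP:|\det((I-P)|_V)|\ge1/n\big\},\qquad \Phi_n'=\tfrac12\Phi_n+\tfrac12\cP.
\]
These sets are compact and convex, and they contain the constant deviations. By Lemma~\ref{lem:unique}, $\Phi_n\subseteq\Phi_n'\subset\cU$. The sets $\Phi_n$ increase with $n$, and each compact subset of $\cU$ lies in one of them. Put $B_n=B(\Phi_n')$.

In epoch $n$, the agent restarts the algorithm of Corollary~\ref{cor:compact} for $\Phi_n'$, using the most recent payoff vector as $g^0$. Let $R^{(n)}(P)$ be the running sum of $\ip{Px^t-x^t}{v^t}$ over this epoch. The epoch ends as soon as some $P^*\in\cP$ satisfies $R^{(n)}(P^*)\ge2B_n+B_{n+1}$. It may never end. At all times,
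\begin{equation}\label{eq:early}
R^{(n)}(P)\le2B_n+B_{n+1}+2\diam X\qquad\text{for every }P\in\cP.
\end{equation}
If $P\in\Phi_n$, then $R^{(n)}(P)\le B_n$ throughout the epoch. Moreover $(P+P^*)/2\in\Phi_n'$, so when the epoch ends,
\[
R^{(n)}(P)\le2B_n-R^{(n)}(P^*)\le-B_{n+1}.
\]

Now fix $P\in\Phi_m$. If the current epoch is $m$, it contributes at most $B_m$ to $R_T(P)$. If the current epoch is $n>m$, then epochs $m,\dots,n$ together contribute at most $-B_{m+1}-\dots-B_n+B_n\le0$. Using \eqref{eq:early} for the epochs before $m$, and then \eqref{eq:regroup}, we conclude that
\[
\Reg_T(P)\le\diam X+B_m+\sum_{n<m}\big(2B_n+B_{n+1}+2\diam X\big).\qedhere
\]
\end{proof}

\begin{remark}
Suppose that both agents of a general-sum bilinear game use this algorithm, and consider the uniform distribution over the first $2T$ strategy profiles. Up to one profile at each end, these are the profiles counted in each agent's regret. Each deviation in $\cU$ therefore gains only $O(1/T)$ under this distribution. Since $\cU$ is dense, no affine deviation gains anything under a limit point of these distributions. That is, every limit point is a linear correlated equilibrium.
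\end{remark}

\section{Polynomial Regret without a Unique Fixed Point}\label{sec:lower}

Consider the wedge
\[
X=\{(y,z)\in\R^2\times\R:\ |y|\le1,\ |z|\le m(y)\},\qquad m(y)=1-y_1.
\]
Near $y=e_1$, the agent has almost no freedom in the coordinate $z$. Her opponent will start an oscillation in that coordinate when $m(y)$ is large, and end it when $m(y)$ is too small for her to profit. Deviations close to rotations of the disk let him move her between the two regions many times.

\begin{theorem}[Lower Bound]\label{thm:lower}
On the wedge, every algorithm has the following two properties.
\begin{enumerate}
\item[(a)] For all sufficiently large $T$, an opponent can force $\max_{\phi\in\cP}\Reg_T(\phi)\ge c_0T^{1/7}$, where $c_0>0$ is an absolute constant.
\item[(b)] There is an affine deviation against which the algorithm does not have finite regret.
\end{enumerate}
\end{theorem}

\begin{proof}
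Fix an integer $B\ge1$ and a number $\alpha\in(0,\frac14]$. Put $\epsilon=1/(256B)$ and $n=256B^2$. We use five affine deviations:
\[
\phi_\pm(y,z)=(y,\pm m(y)),\qquad \phi_0(y,z)=(e_1,0),\qquad \psi_\pm(y,z)=\big((1-\alpha^2)y\pm\alpha Jy,\,0\big).
\]
The last two map $X$ into itself because $(1-\alpha^2)^2+\alpha^2\le1$.

\emph{The opponent.} He plays $g^1=(e_2/2,0)$ and then repeats a cycle of two phases.
\begin{itemize}
\item While $m(y^t)<\frac12$, he plays $(e_2/2,0)$; these are \emph{turning} rounds. Once $m(y^t)\ge\frac12$, he plays $(e_1/2,\sigma/2)$, with a sign $\sigma$ chosen below. This round is a \emph{kick}, and it ends the phase.
\item While $m(y^t)>\epsilon$, he plays $(e_1/2,-g^{t-1}_3)$; these are \emph{pushing} rounds. Once $m(y^t)\le\epsilon$, he plays $(e_2/2,0)$. This round is a \emph{reset}, and it ends the cycle.
\end{itemize}
Write $v^t=(p^t,q^t)\in\R^2\times\R$. It equals $(e_2,0)$ in turning rounds, $(e_1,0)$ in pushing rounds, and $((e_1+e_2)/2,\pm\frac12)$ in kicks and resets.

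Let $\tau$ be the first round in which $R_\tau(\phi)\ge B$ for one of the five deviations. After round $\tau$ he plays $0$ forever. Since $\diam X<5$, \eqref{eq:regroup} gives $\Reg_T(\phi)\ge B-5$ for all $T\ge\tau$. It remains to bound $\tau$.

\emph{There are few cycles.} Define
\[
Y_t=\sum_{s\le t}m(y^s)q^s,\qquad Z_t=\sum_{s\le t}z^sq^s,\qquad U_t=\frac{Y_t^2}{8B}-Z_t.
\]
Then $R_t(\phi_\pm)=\pm Y_t-Z_t$, and these quantities change only in kicks and resets. A kick changes $U$ by
\[
\frac\sigma2\Big(\frac{Y_{t-1}\,m(y^t)}{4B}-z^t\Big)+\frac{m(y^t)^2}{32B}.
\]
The opponent chooses $\sigma$ to make the first term nonnegative, so $U$ rises by at least $2\epsilon$. In a reset, $|z^t|\le m(y^t)\le\epsilon$. Hence $U$ falls by at most $\epsilon$, provided $|Y_{t-1}|\le4B$. Up to and including the first round with $|Y_t|>4B$, it follows that $U_t$ is at least $\epsilon$ times the number of completed cycles.

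In that first round, if it exists, $|Y_t|\le4B+1\le6B$. Since $U_t\ge0$,
\[
|Y_t|-Z_t\ge|Y_t|\Big(1-\frac{|Y_t|}{8B}\Big)\ge B.
\]
So for every $t<\tau$ we have $|Y_t|\le4B$, and therefore $Z_t\le2B$ and $U_t\le|Y_t|-Z_t<B$. In particular, fewer than $B/\epsilon=n$ cycles are completed before round $\tau$.

\emph{Cycles are short.} Let $t<\tau$, and let $a_t$ count the rounds up to $t$ that are not pushing rounds. We have
\[
\sum_{s\le t}\ip{e_1-y^s}{p^s}=R_t(\phi_0)+Z_t\le3B.
\]
A pushing round adds more than $\epsilon$ to this sum, and any other round adds at least $-2$. Hence $\epsilon(t-a_t)-2a_t\le3B$. With $b_t=a_t+B$, this gives
\begin{equation}\label{eq:time}
t\le768\,B\,b_t.
\end{equation}

Next, let $\Lambda_t=\sum_{s\le t}\ip{Jy^s}{p^s}$. Then
\[
\pm\alpha\Lambda_t-\alpha^2\sum_{s\le t}\ip{y^s}{p^s}=R_t(\psi_\pm)+Z_t\le3B,
\]
so $|\Lambda_t|\le3B/\alpha+\alpha t$. A turning round raises $\Lambda$ by $y_1^t>\frac12$. Suppose that a cycle starts just after round $t_0$ and has $\ell$ turning rounds before $\tau$. Then $\ell/2\le6B/\alpha+\alpha(2t_0+\ell)$. Using $\alpha\le\frac14$ and \eqref{eq:time},
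\[
\ell\le24B/\alpha+8\alpha t_0\le24B/\alpha+6144\,B\alpha\,b_{t_0}.
\]
Counting the kick and the reset, this cycle raises $b$ to at most $(1+6144B\alpha)b_{t_0}+25B/\alpha$. At most $n$ cycles start before $\tau$, and $b_1=B+1$. By \eqref{eq:time},
\begin{equation}\label{eq:tau}
\tau\le1+768B\,(1+6144B\alpha)^n\,\big(B+1+25nB/\alpha\big).
\end{equation}

For (a), take $\alpha=1/(6144Bn)$. Then \eqref{eq:tau} gives $\tau\le C_0B^7$ for an absolute constant $C_0$, and we choose $B=\lfloor(T/C_0)^{1/7}\rfloor$.

For (b), take $\alpha=\frac14$. The five deviations are now independent of $B$, and $\tau$ is finite for every $B$. So the algorithm cannot have finite regret against all five.
\end{proof}

\section{Conclusion}

Finite regret under alternating play extends well beyond fixed strategies. Without constraints, the energy identity of gradient descent holds in a space of nonlinear deviations. With any compact convex constraint, one algorithm has finite regret against all affine deviations that have a unique fixed point. Once the remaining affine deviations are included, regret can grow polynomially.

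Two quantitative questions remain. First, we have not controlled how the constants of Theorem~\ref{thm:main}, or the cost of computing $\Psi$, depend on the dimension. For fixed strategies on the simplex, the explicit bounds of \citet{TZ} and \citet{Zhang} remain preferable. Second, the optimal regret against all affine deviations on the wedge lies between our $\Omega(T^{1/7})$ and the $O(\sqrt T)$ obtained by running the algorithm of \citet{GGM} on the vectors $v^t$. We do not know the correct exponent.

\end{document}
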